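# The Optimal Moment Condition for Efficient Weighting by an Estimated Local Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regression with independent and identically distributed data, bounded regressors, an intercept and finite information is considered. The question is when one estimate can be asymptotically equivalent, for every distribution, to least squares weighted by the true local variance function. This is possible under any prescribed condition $\mathbf E\Phi(|Y|)<\infty$ with $\Phi(y)/y^2\to\infty$, without smoothness assumptions or a positive lower bound on the local variance. Under $\mathbf EY^2<\infty$ it is impossible: for a non-atomic design, every estimate that is efficient for all bounded responses fails to be $\sqrt n$-consistent at a generic homoscedastic distribution. Under second moments we also characterize, for a given design, the classes of variance functions closed under minima that permit efficiency. For non-atomic designs we determine the exact trade-off between gain and loss relative to ordinary least squares.

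*Key words:* local variance function, partitioning estimate, universal consistency, weighted least squares, heteroscedasticity of unknown form, efficiency bound, moment condition.

## 1 Introduction

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with distribution $P$, and independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. Denote by $\mu$ the distribution of $X$ (the design) and by $P_x$ the conditional distribution of $Y$ given $X=x$. The regression function $m(x)$ and the local variance $\sigma^2(x)$ are the mean and the variance of $P_x$. Put $\varepsilon:=Y-m(X)$.

The classical use of the local variance is to weight observations. Let $z:\mathbb R^d\to\mathbb R^q$ be a known measurable function with $0<\inf\|z\|\le\sup\|z\|<\infty$, for example bounded regressors together with an intercept. Let $\mathcal M$ be the set of all $P$ with
$$m=\beta^Tz,\qquad 0<\sigma^2<\infty\quad\mu\text{-a.e.},\qquad \int\sigma^{-2}d\mu<\infty,\qquad S:=\int zz^Td\mu\ \text{ nonsingular}.$$
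Writing $z_i:=z(X_i)$, a statistician who knows $\sigma^2$ can use
$$\beta_n^*:=\Big(\sum_{i=1}^n\frac{z_iz_i^T}{\sigma^2(X_i)}\Big)^{-1}\sum_{i=1}^n\frac{z_iY_i}{\sigma^2(X_i)}.$$
For every $P\in\mathcal M$, with the information matrix $I:=\int zz^T\sigma^{-2}d\mu$,
$$\sqrt n(\beta_n^*-\beta)=\frac{I^{-1}}{\sqrt n}\sum_{i=1}^n\frac{z_i\varepsilon_i}{\sigma^2(X_i)}+o_P(1)\ \xrightarrow{\mathcal D}\ N(0,I^{-1}).\tag{1}$$
The matrix $I^{-1}$ is the efficiency bound of Chamberlain [8]. We call an estimate $\beta_n$ *efficient at $P$* if $\sqrt n(\beta_n-\beta_n^*)\to0$ in probability. All limits in the theorems are taken for fixed $P$.

For a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ let $\mathcal M_\Phi:=\{P\in\mathcal M:\mathbf E\Phi(|Y|)<\infty\}$. For $\Phi(y)=y^p$ we write $\mathcal M_p$. Let $\mathcal B$ be the set of all $P\in\mathcal M$ for which $Y$ and $1/\sigma^2$ are bounded.

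Carroll [7] constructed an efficient estimate for smooth $\sigma^2$. Robinson [18] removed the smoothness by means of Stone's theorem [21] on local averaging. His result, like that of Donald, Imbens and Newey [10] on conditional moment restrictions, assumes at least fourth moments and a local variance bounded away from zero. Cragg [9] and Gafarov [12] obtain partial gains over ordinary least squares from finitely many instruments. For the local variance itself, Ferrario [11] studied universal $L_2$-consistency of local averaging estimates under $\mathbf EY^4<\infty$. For rates under smoothness conditions see Shen et al. [19] and Aronow and Lopatto [2].

Here the programme of [11], universality under an optimal moment condition, is carried out for weighting. One might expect the condition $\mathbf EY^2<\infty$. Under it ordinary least squares is asymptotically normal, and $\sigma^2$ can be estimated consistently in $\mu$-measure. Moreover, Stone [20] needed no extra assumptions to attain the efficiency bound for a center of symmetry. Nevertheless the expectation is wrong. If $\Phi(y)/y^2\to\ell$, there are three cases.

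| | $\sqrt n$-consistency on all of $\mathcal M_\Phi$ | efficiency on all of $\mathcal M_\Phi$ |
|---|---|---|
| $\ell=\infty$ | possible | possible |
| $0<\ell<\infty$ | possible | impossible |
| $\ell=0$ | impossible | impossible |

The middle line is the main result. Ritov and Bickel [17] gave models whose information bound is unattainable because no $\sqrt n$-consistent estimate exists. On $\mathcal M_2$ such an estimate exists, and still the bound cannot be attained.

Section 2 proves the first line of the table by a modification of the partitioning estimate in [11]. Section 3 proves the impossibility statements, for every non-atomic design. Section 4 gives a necessary and sufficient condition under which prior knowledge of $\sigma^2$ restores efficiency on $\mathcal M_2$. Section 5 determines what can be achieved without such knowledge.

Inverses of singular matrices, and $0/0$, are set to zero.

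## 2 Local Variance Estimation and Efficient Weighting

The error of a function $\tilde v$ used for weighting in place of $v$ is measured by
$$D(\tilde v,v):=\int\Big(\frac1{\tilde v}-\frac1v\Big)^2v\,d\mu .$$

Take Borel partitions $\{A_{n,j}\}$ of $\mathbb R^d$ such that, for every ball $K$,
$$\max_{j:A_{n,j}\cap K\ne\emptyset}\operatorname{diam}A_{n,j}\to0,\qquad \frac1n\,|\{j:A_{n,j}\cap K\neq\emptyset\}|\to0.\tag{2}$$
Let $A_n(x)$ be the cell of $x$, $N_n(x)$ the number of $X_i$ in it, and $m_n(x)$ the mean of the corresponding $Y_i$. The estimate of [11], with the same partition in both stages, is the empirical variance in the cell,
$$s_n^2(x):=\frac1{N_n(x)}\sum_{i:X_i\in A_n(x)}\big(Y_i^2-m_n^2(X_i)\big).$$
To protect against underestimation we add a slowly vanishing term. Put
$$\varphi(t):=1+\inf_{y\ge t}\frac{\Phi(y)}{y^2},\qquad \tau_0:=1,\qquad\tau_N:=N^{-1/8}+\varphi(N^{1/4})^{-1/4}\quad(N\ge1),$$
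$$\sigma_n^2(x):=s_n^2(x)+\tau_{N_n(x)}.\tag{3}$$
Let $n'\to\infty$ and $n'/n\to0$. For a weight function $w_n$ computed from the first $n'$ observations put
$$\beta_n:=\Big(\sum_{i=n'+1}^nw_n(X_i)z_iz_i^T\Big)^{-1}\sum_{i=n'+1}^nw_n(X_i)z_iY_i.\tag{4}$$

**Theorem 2.1** *Assume (2) and $\Phi(y)/y^2\to\infty$.*

*(a) For every distribution with $\mathbf E\Phi(|Y|)<\infty$ and $\int\sigma^{-2}d\mu<\infty$, whether or not $m$ is linear,*
$$\lim_{n\to\infty}\mathbf E\,D(\sigma_n^2,\sigma^2)=0.$$

*(b) The estimate (4) with $w_n=1/\sigma_{n'}^2$ is efficient at every $P\in\mathcal M_\Phi$.*

*(Universal efficiency above the second moment)*

For example, $\Phi(y)=y^2\log(1+y)$ gives one estimate that is efficient on every $\mathcal M_p$ with $p>2$.

The proof uses Lemmas 2.2 and 2.3. The second is the standard splitting argument of Bickel [5]; compare Klaassen [15].

**Lemma 2.2** *Let $Y_1,\dots,Y_N$, $N\ge0$, be independent copies of a variable $Y$ with variance $v>0$ and $M:=\mathbf E\{Y^2+\Phi(|Y|)\}<\infty$. Their empirical variance $s^2$ satisfies*
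$$\mathbf E\Big\{\frac{v}{(s^2+\tau_N)^2}1_{\{s^2<v/12\}}\Big\}\le48(1+M)\tau_N^2 .$$

**Proof** For $N\le1$ use $\tau_N\ge1$ and $v\le M$. For $N\ge2$ put $t:=N^{1/4}$, $k:=\lfloor N/2\rfloor\ge N/3$ and
$$\xi_j:=\tfrac12(Y_{2j-1}-Y_{2j})^2\,1_{\{|Y_{2j-1}|\le t,\ |Y_{2j}|\le t\}},\qquad j\le k.$$
Then $0\le\xi_j\le2t^2$, $Ns^2\ge\sum_j\xi_j$, and
$$v-\mathbf E\xi_1\le4\,\mathbf E\{Y^21_{\{|Y|>t\}}\}\le4M/\varphi(t)\le4M\tau_N^4 .$$
If $\mathbf E\xi_1<v/2$, then $v\le8M\tau_N^4$, and the assertion follows. Otherwise Chebyshev's inequality gives
$$\mathbf P\{s^2<v/12\}\le\mathbf P\Big\{\frac1k\sum_j\xi_j<\frac{\mathbf E\xi_1}2\Big\}\le\frac{8t^2}{k\,\mathbf E\xi_1}\le\frac{48}{\sqrt N\,v}\le\frac{48\tau_N^4}v .$$
Multiply by $v/\tau_N^2$. ■

**Lemma 2.3** *If $P\in\mathcal M$ and $D_n:=D(1/w_n,\sigma^2)\to0$ in probability, then (4) is efficient at $P$.*

**Proof** Condition on the first $n'$ observations. The vector $n^{-1/2}\sum_{i>n'}(w_n-\sigma^{-2})(X_i)z_i\varepsilon_i$ has second moment at most $D_n\sup\|z\|^2$. The expected norm of $n^{-1}\sum_{i>n'}(w_n-\sigma^{-2})(X_i)z_iz_i^T$ is at most $\sup\|z\|^2$ times
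$$\int|w_n-\sigma^{-2}|\,d\mu\le\Big(D_n\int\sigma^{-2}d\mu\Big)^{1/2}.$$
So both tend to zero in probability. Since $n'/n\to0$, the estimate $\beta_n$ has the expansion (1). ■

**Proof of Theorem 2.1** Under (2) the partitioning weights satisfy Stone's conditions ([13], proof of Theorem 4.2). They are therefore $L_1$-consistent for every integrable response ([21], Theorem 1). Applied to $Y$ and $Y^2$, this gives
$$s_n^2(X)\to\sigma^2(X)\ \text{ in probability whenever }\mathbf EY^2<\infty.\tag{5}$$
For a cell $A$ with count $N$ we have $\mu(A)\mathbf E\{1/(1+N)\}\le1/(n+1)$. Hence (2) yields $N_n(X)\to\infty$ in probability, and
$$W_n:=1/\sigma_n^2(X)\to\sigma^{-2}(X)\quad\text{in probability}.$$

Let $\mathbf E_n$ denote conditional expectation given the cell of $X$, and put $v_n:=\mathbf E_nY^2-(\mathbf E_nY)^2$. By (2), cell means of an integrable function converge to it in $L_1(\mu)$. Thus $v_n\to\sigma^2(X)$ in probability. Also $v_n\ge\mathbf E_n\sigma^2(X)$, so $1/v_n\le\mathbf E_n\sigma^{-2}(X)$ by Jensen's inequality.

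On $G_n:=\{s_n^2(X)\ge v_n/12\}$ we have $W_n^2v_n\le144\,\mathbf E_n\sigma^{-2}(X)$, and the right-hand side is uniformly integrable. Given the cell of $X$ and its count, Lemma 2.2 applies to the responses in that cell. It gives
$$\mathbf E\{W_n^2v_n1_{G_n^c}\}\le48\,\mathbf E\big\{\big(1+\mathbf E_n\{Y^2+\Phi(|Y|)\}\big)\tau_{N_n(X)}^2\big\}.$$
This tends to zero, because the first factor is uniformly integrable while the second is bounded and tends to zero in probability. Consequently $\mathbf E\{W_n^2v_n\}\to\mathbf E\sigma^{-2}(X)$. Since $\sigma_n^2$ is constant on cells,
$$\mathbf E\,D(\sigma_n^2,\sigma^2)\le\mathbf E\{W_n^2v_n\}-2\,\mathbf EW_n+\mathbf E\sigma^{-2}(X).$$
Fatou's lemma for $\mathbf EW_n$ proves (a), and Lemma 2.3 gives (b). ■

**Remark 2.1** Part (b) extends to unbounded regressors with $\|z\|\ge1$, provided $I$ is finite and nonsingular. Divide $Y$ and $z(X)$ by $\|z(X)\|$. This preserves $\beta_n^*$ and the moment condition.

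## 3 Necessity of the Moment Condition

Fix a design $\mu$ with nonsingular $S$. Estimates may depend on $\mu$. For $v>0$ with $\int(v+1/v)d\mu<\infty$, let $\mathcal H(v)$ be the set of all $P\in\mathcal M$ with design $\mu$ and $\sigma^2=v$. We use the distance
$$\|P-P'\|_*:=\int(1+y^2)\,d|P-P'| .$$
Convergence in this distance implies $L_1(\mu)$-convergence of the first two conditional moments. Hence $\mathcal H(v)$ is complete, and $\beta$ is continuous on it. A subset is *residual* if its complement is a countable union of nowhere dense sets. By Baire's theorem, residual sets are dense.

For $c\in\mathbb R^q\setminus\{0\}$ put
$$\theta:=c^T\beta,\qquad f:=c^TS^{-1}z,\qquad V_{LS}:=\int f^2\sigma^2d\mu,\qquad V_W:=c^TI^{-1}c .$$
The last two numbers are the asymptotic variances of ordinary and of optimally weighted least squares for $\theta$. In the proofs of lower bounds we scale $c$ so that $\int f^2d\mu=c^TS^{-1}c=1$.

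**Theorem 3.1** *Let $\mu$ be non-atomic, and let $\theta_n$ be any estimate of $\theta$.*

*(a) Suppose $\sqrt n(\theta_n-\theta)\xrightarrow{\mathcal D}N(0,V_W)$ for every $P\in\mathcal B$ with design $\mu$. Then for every $P$ in a residual subset of $\mathcal H(1)$,*
$$\sqrt n\,|\theta_n-\theta|\to\infty\quad\text{in probability along a subsequence.}$$

*(b) If $\Phi(y)/y^2\to0$, there is a $P\in\mathcal M_\Phi$ with design $\mu$ and $\sigma^2\ge1$ at which $\sqrt n(\theta_n-\theta)$ is not bounded in probability.*

*(No universal efficiency at or below the second moment)*

On $\mathcal H(1)$ ordinary least squares is itself efficient. So in (a) the failure occurs where no weighting was needed. By Lemma 2.3 it also follows that no estimate of the local variance is consistent with respect to $D$ on all of $\mathcal M_2$.

Two lemmas are used. They combine the rare outliers of Bahadur and Savage [3] with a category argument of the kind Le Cam [16] applied to superefficiency. The point is that outliers can hide a mean shift of order $n^{-1/2}$ on a small set, and can at the same time make the variance on that set appear small. An efficient estimate must then rely on the shifted observations. We write $\mathrm{TV}$ for the total variation distance $\sup_E|P(E)-Q(E)|$.

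**Lemma 3.2** *Let $v$ be as above. Let $P\in\mathcal M$ have design $\mu$, parameter $\beta$ and $\Delta:=v-\sigma^2\ge0$. Let $B$ be a set on which $v$ and $1/\Delta$ are bounded. Let $\psi(x,y)$ be bounded with $\mathbf E\{\psi|X\}=0$, let $u\in\mathbb R^q$, and assume that $\psi$ and $u^Tz$ vanish for $x\notin B$. Put*
$$\gamma(x):=u^Tz(x)-\mathbf E\{\psi Y|X=x\},\qquad Q_n:=(1+\psi/\sqrt n)P .$$
*Then for large $n$ there are $P_n\in\mathcal H(v)$ with parameter $\beta+u/\sqrt n$ such that*
$$\limsup_n\mathrm{TV}(P_n^n,Q_n^n)\le2\int_B\frac{\gamma^2}\Delta d\mu,\qquad\limsup_n\|P_n-P\|_*\le2\int\Delta\,d\mu .$$

**Proof** The function $\gamma$ is bounded and vanishes outside $B$. Let $m'(x)$ and $v'(x)$ be the mean and variance of $Q_{n,x}$. The desired mean is $m'+\gamma/\sqrt n$. We have $v'=\sigma^2$ outside $B$ and $v'\to\sigma^2$ uniformly on $B$. So $v-v'\ge\Delta/2$ for large $n$. Put
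$$p(x):=\frac1{n^2}+\frac{2\gamma^2(x)}{n\Delta(x)}1_B(x),\qquad P_{n,x}:=(1-p)Q_{n,x}+pR_x ,$$
where $R_x$ is normal with mean $m'+\gamma/(p\sqrt n)$ and variance $\omega(x)\ge0$. Then $P_{n,x}$ has the desired mean, and its variance is
$$(1-p)\Big(v'+\frac{\gamma^2}{np}\Big)+p\,\omega .$$
Since $\gamma^2/(np)\le\Delta/2$, we can choose $\omega$ so that this equals $v$.

The first bound follows from $\mathrm{TV}(P_n^n,Q_n^n)\le n\int p\,d\mu$. For the second, note that $\|Q_n-P\|_*\to0$, that $\sup p\to0$, and that $m'$ is bounded uniformly in $n$. Therefore
$$\begin{aligned}\|P_n-P\|_*&\le2\int p(x)\int(y-m'(x))^2R_x(dy)\,\mu(dx)+o(1)\\&=2\int\Big(v+\frac{\gamma^2}n-(1-p)v'\Big)d\mu+o(1)\ \to\ 2\int\Delta\,d\mu .\qquad■\end{aligned}$$

**Lemma 3.3** *Let $\mu$ be non-atomic, $U\subset\mathcal H(1)$ nonempty and open, and $\zeta>0$. There are a $P\in\mathcal B$ with design $\mu$, $\sigma^2\le1$ and $V_W\le\zeta$, and a bounded $\psi$ with $\mathbf E_P\psi=0$ and $|\mathbf E_P\psi^2-1|\le\zeta$, with the following property. For every $t\in\mathbb R$ and all large $n$ there is a $P_{n,t}\in U$ such that*
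$$\theta(P_{n,t})=\theta(P)+\frac t{\sqrt n},\qquad\limsup_n\mathrm{TV}(P_{n,t}^n,Q_{n,t}^n)\le\zeta t^2,$$
*where $Q_{n,t}:=(1+t\psi/\sqrt n)P$.*

**Proof** Take $P_0\in U$ and $0<\eta<1/4$. Choose $K\ge1/\eta$ so large that
$$A':=\big\{x:\mathbf E_{P_0}\{\varepsilon^21_{\{|\varepsilon|>K\}}|X=x\}>\eta^2\big\}$$
has $\mu(A')\le\eta$. By Lyapunov's convexity theorem there is a set $A''$ with $\mu(A'')=\eta$ and $\int_{A''}zz^Td\mu=\eta S$. Put $A:=A'\cup A''$.

Define $P$ by keeping the regression function of $P_0$ and changing the errors.

- For $x\in A$ let $\varepsilon=\pm\eta$ with equal probabilities.
- For $x\notin A$ restrict the error distribution of $P_0$ to $[-K,K]$ and multiply it by $1-\eta$. Put the missing mass at the point that restores the mean zero. This mass lies in $[\eta,2\eta]$, and the point has modulus at most $\eta$.

Then $\sigma^2=\eta^2$ on $A$, and $1-2\eta\le\sigma^2\le1-\eta/2$ outside $A$. Thus $P\in\mathcal B$. Further $I\succeq S/\eta$, so $V_W\le\eta$. As $\eta\to0$ we have $\|P-P_0\|_*\to0$, because $\mathbf E_{P_0}Y^2<\infty$.

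Let $\psi:=f(X)\varepsilon\,\sigma^{-2}(X)1_{A^c}(X)$, which is bounded $P$-almost surely. As $\eta\to0$, $\mathbf E_P\psi^2=\int_{A^c}f^2\sigma^{-2}d\mu\to1$. Apply Lemma 3.2 to $t\psi$, with $v=1$, $B=\mathbb R^d$ and $u=tS^{-1}c$. Here $c^Tu=t$ and $\gamma=tf1_A$. The two bounds of that lemma are at most $8\eta t^2\sup f^2$ and $8\eta$. The second does not depend on $t$, so a sufficiently small $\eta$ gives all assertions. ■

**Proof of Theorem 3.1** (a) The sets
$$F_j:=\big\{P\in\mathcal H(1):\ P^n\{\sqrt n|\theta_n-\theta(P)|\le j\}\ge1/j\ \text{ for all }n\ge j\big\}$$
are closed, and the asserted divergence holds outside their union. It remains to show that no $F_j$ contains a nonempty open set $U$.

Suppose that one does. Apply Lemma 3.3 with $\zeta\le1$ and $t=j+1$, and put $E_n:=\{\sqrt n|\theta_n-\theta(P)|\ge1\}$. Since $P_{n,t}\in F_j$, we have $P_{n,t}^n(E_n)\ge1/j$. Since $P\in\mathcal B$ and $V_W\le\zeta$, we have $\limsup P^n(E_n)\le\zeta$. By the Cauchy–Schwarz inequality,
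$$Q_{n,t}^n(E_n)^2\le P^n(E_n)\,(1+2t^2/n)^n .$$
Thus $1/j\le\zeta t^2+\sqrt\zeta\,e^{t^2}$, which is false for small $\zeta$.

(b) Consider the distributions with design $\mu$, with $\mathbf E\Phi(|Y|)<\infty$, and with $\mu$-a.e. finite conditional second moment. Give them the metric
$$\varrho(P,P'):=\int(1+\Phi(|y|))\,d|P-P'|+\int\min\Big\{1,\int(1+y^2)\,d|P_x-P_x'|\Big\}\mu(dx).$$
It is complete: if the increments of a sequence are summable, the joint distributions converge in the first norm, and almost all conditional distributions converge in the second.

Let $\mathcal G_0$ be the set of all $P\in\mathcal B$ with design $\mu$ and $\operatorname{ess\,inf}\sigma^2>1$, and let $\mathcal G$ be its closure. Under $\varrho$ the first two conditional moments converge in $\mu$-measure. The functions $\beta^Tz$ form a finite-dimensional space. Hence $\mathcal G\subset\mathcal M_\Phi$, we have $\sigma^2\ge1$ on $\mathcal G$, and $\beta$ is continuous on $\mathcal G$.

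Suppose $\theta_n$ is $\sqrt n$-consistent on $\mathcal G$. By Baire's theorem there are $j$, $P\in\mathcal G_0$ and $\eta\in(0,1)$ such that
$$P'^{\,n}\{\sqrt n|\theta_n-\theta(P')|\le j\}\ge\tfrac34\qquad\text{for }n\ge j,\ P'\in\mathcal G,\ \varrho(P',P)\le3\eta.\tag{6}$$
Put $t:=3j$. Divide $\mathbb R^d$ into $n^3$ sets of equal measure. Select each independently with probability $\eta$, and let $A$ be the union of the selected sets. For large $n$ define
$$Q^A:=\Big(1+\frac t{\sqrt n}\Big(1-\frac{1_A(x)}\eta\Big)\frac{f(x)(y-m(x))}{\sigma^2(x)}\Big)P .$$
The average of $(Q^A)^n$ over $A$ agrees with $P^n$ on the event that the $X_i$ lie in different sets. So it is within $1/n$ of $P^n$ in total variation.

Outside $A$ the regression function of $Q^A$ is $m+tf/\sqrt n$. For $x\in A$, mix $Q^A_x$ with a point mass of weight $1/(10n)$, placed so that the mean also becomes $m+tf/\sqrt n$. Its location is $O(\sqrt n)$. For large $n$ the resulting distribution $P^A$ belongs to $\mathcal G_0$, and
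$$\theta(P^A)=\theta(P)+t/\sqrt n,\qquad \mathrm{TV}\big((P^A)^n,(Q^A)^n\big)\le1/10 .$$
Because $\Phi(O(\sqrt n))=o(n)$, we have $\varrho(P^A,P)\le\mu(A)+o(1)$ uniformly in $A$. Also $\mu(A)\le2\eta$ with probability tending to one.

For such $A$, (6) shows that the event $\{\sqrt n|\theta_n-\theta(P)|\le j\}$ has probability at most $1/4$ under $(P^A)^n$. Under $P^n$ it has probability at least $3/4$. Averaging over $A$ gives $3/4\le1/4+1/10+o(1)$, a contradiction. ■

## 4 Restricted Classes of Local Variance Functions

Instead of strengthening the moment condition one may restrict $\sigma^2$. The next theorem shows that this helps only if every estimate of $\sigma^2$ that lies in the class and is consistent in measure already gives correct weights. It resembles Bakushinskii's theorem [4] on regularization with an unknown noise level.

**Theorem 4.1** *Let $\mu$ be a given design with nonsingular $S$. Let $\mathcal V$ be a class of functions $v>0$ with $\int(v+1/v)d\mu<\infty$ that is closed under minima of pairs. There is an estimate that is efficient at every $P\in\mathcal M_2$ with design $\mu$ and $\sigma^2\in\mathcal V$ if and only if*
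$$v_k,v\in\mathcal V,\quad v_k\to v\ \text{ in $\mu$-measure}\quad\Longrightarrow\quad D(v_k,v)\to0.\tag{7}$$

**Proof** Assume (7). Take a countable subset of $\mathcal V$ that is dense for the metric $\int\min\{1,|v-v'|\}d\mu$. Let $\hat v_n$ be its first element whose distance from $s_n^2$ is within $1/n$ of the infimum. By (5), the distance from $\hat v_n$ to $\sigma^2$ tends to zero in probability. By (7), so does $D(\hat v_n,\sigma^2)$. Apply Lemma 2.3 with $w_n=1/\hat v_{n'}$.

Conversely, let $\beta_n$ be efficient and let $v_k\to v$ in measure within $\mathcal V$. The set $\{v_k>v\}$ contributes $o(1)$ to $D(v_k,v)$, by dominated convergence with the bound $1/v$. Replacing $v_k$ by $\min\{v_k,v\}$, we may assume $\Delta_k:=v-v_k\ge0$. Let $I_k$ and $I$ be the information matrices of $v_k$ and $v$. For $c\ne0$ put $h_k:=c^TI_k^{-1}z/v_k$. We claim that
$$\int h_k^2\Delta_k\,d\mu\to0.\tag{8}$$

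Suppose that this integral exceeds some $\omega>0$ for infinitely many $k$. Fix $t\in(0,1)$ and put $\theta_n:=c^T\beta_n$. Efficiency gives $\mathbf E_P\sin(\sqrt n(\theta_n-\theta))\to0$ on $\mathcal H(v)$. By Baire's theorem there are an open ball $U\subset\mathcal H(v)$, with center $P_0$, and an $n_0$ such that
$$|\mathbf E_P\sin(\sqrt n(\theta_n-\theta))|\le t^2\qquad(P\in U,\ n\ge n_0).\tag{9}$$
With $m$ the regression function of $P_0$, define $P^{(k)}\in\mathcal H(v_k)$ by
$$P^{(k)}_x:=\frac{v_k(x)}{v(x)}P_{0,x}+\Big(1-\frac{v_k(x)}{v(x)}\Big)\delta_{m(x)} .$$
By dominated convergence, $\|P^{(k)}-P_0\|_*+2\int\Delta_kd\mu\to0$. Fix $k$ for which this quantity is less than the radius of $U$ and $\int h_k^2\Delta_kd\mu>\omega$.

Under $P^{(k)}$, let $\bar\varepsilon$ be $\varepsilon$ clipped to $[-1,1]$, and put $e(x):=\mathbf E\{\varepsilon\bar\varepsilon|X=x\}>0$. By monotone convergence there is a set $B$ on which $v$, $1/v_k$, $1/\Delta_k$ and $1/e$ are bounded, with $\omega_B:=\int_Bh_k^2\Delta_kd\mu>\omega$. Apply Lemma 3.2 to $P^{(k)}$ with $u=0$ and
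$$\psi:=\frac t{\omega_B}\,\frac{h_k\Delta_k1_B}{e}(X)\,\big(\bar\varepsilon-\mathbf E\{\bar\varepsilon|X\}\big).$$
For large $n$ it gives $P_n\in U$ with unchanged parameter and $\limsup\mathrm{TV}(P_n^n,Q_n^n)\le2t^2/\omega$.

At $P^{(k)}$ we have $\sqrt n(\theta_n-\theta)=n^{-1/2}\sum h_k(X_i)\varepsilon_i+o_P(1)$ and $\mathbf E\{h_k(X)\varepsilon\psi\}=t$. By Le Cam's third lemma ([22], Example 6.7), the limit distribution under $Q_n^n$ is $N(t,c^TI_k^{-1}c)$. Since $I_k\succeq I$, (9) implies
$$e^{-c^TI^{-1}c/2}\sin t\le t^2+4t^2/\omega .$$
This fails for small $t$, which proves (8).

Since $\int h_kz\,d\mu=c$, the Cauchy–Schwarz inequality and (8) give
$$c^TI^{-1}c\le\int h_k^2v\,d\mu=c^TI_k^{-1}c+o(1)\le c^TI^{-1}c+o(1).$$
Hence $I_k\to I$. Sum (8) over an orthonormal basis of vectors $c$ and use $\inf\|z\|>0$. This gives $\int\Delta_kv_k^{-2}d\mu\to0$, and this integral is an upper bound for $D(v_k,v)$. ■

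**Remark 4.1** In the following examples $\int(v+1/v)d\mu<\infty$ is understood.

(a) A known bound $v\ge v_0>0$ implies (7), by dominated convergence.

(b) The class of all $v$ with $\inf v>0$ satisfies (7) only if $\mu$ has finite support. Otherwise take $v=1$ and sets $A_k$ with $0<\mu(A_k)\to0$. Let $v_k=\mu(A_k)$ on $A_k$ and $v_k=1$ elsewhere.

(c) Let $\mu$ be uniform on $[0,1]^d$, and let $v$ be Lipschitz with a known constant $C$, as in Theorem 3.1 of [11]. Then efficiency under second moments is possible *if and only if $d=1$*. For $d=1$, integrability of $1/v$ excludes zeros, and convergence in measure is uniform. For $d\ge2$, take $v(x)=C\|x\|$ and $v_k=\max\{v-1/k,\eta_kv\}$ with $\eta_k\downarrow0$ sufficiently fast.

## 5 The Price of Weighting under Second Moments

Measure an estimate $\theta_n$ by its asymptotic risk
$$R(P):=\sup_{M>0}\ \limsup_{n\to\infty}\ \mathbf E_P\min\{M,\,n(\theta_n-\theta)^2\}.$$
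Let $0<a\le1\le b<\infty$. For light tails we ask for the fraction $1-a$ of the possible gain over ordinary least squares,
$$R(P)\le V_W+a(V_{LS}-V_W).\tag{10}$$
Under second moments we allow a loss by at most the factor $b$,
$$R(P)\le b\,V_{LS}.\tag{11}$$

The possible pairs $(a,b)$ turn out to be those of a Gaussian problem of Bickel [6]. For a measurable $\delta:\mathbb R\to\mathbb R$ and a standard normal $N$, put $r_\delta(t):=\mathbf E(\delta(t+N)-t)^2$, and consider
$$r_\delta(0)\le a,\qquad\sup_tr_\delta(t)\le b.\tag{12}$$
Armstrong, Kline and Sun [1] use this type of problem to combine estimates when a restriction may be false, and the estimate below has their form. Here the linear model is true, and the cost is caused by the tails alone.

**Theorem 5.1** *(a) Let $\mu$ be non-atomic. If an estimate satisfies (10) for all $P\in\mathcal B$ with design $\mu$, and (11) on $\mathcal H(1)$, then some $\delta$ satisfies (12).*

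*(b) If some $\delta$ satisfies (12), then for every $b'>b$ there is an estimate, not depending on $\mu$, that satisfies (10) on $\mathcal M_4$ and (11) with $b'$ in place of $b$ on $\mathcal M_2$.*

*(Exact trade-off between efficiency and universality)*

**Proof** (a) On $\mathcal H(1)$ we have $V_{LS}=1$. For each $k$, Baire's theorem gives a nonempty open $U_k\subset\mathcal H(1)$ on which
$$\mathbf E\min\{k,n(\theta_n-\theta)^2\}\le b+1/k$$
for all $n$ beyond a common index. Apply Lemma 3.3 to $U_k$ with $\zeta=k^{-2}$, obtaining $P^{(k)}$ and $\psi_k$. By (10), $R(P^{(k)})\le a+k^{-2}$.

Enumerate the rationals, and write $T_k:=\sqrt{n_k}(\theta_{n_k}-\theta(P^{(k)}))$. Choose $n_k\ge k\sup\psi_k^2$ so large that
$$\mathbf E_{P^{(k)}}\min\{k,T_k^2\}\le a+\frac2k,\qquad\mathbf E_{Q_{n_k,t}}\min\{k,(T_k-t)^2\}\le b+\frac{2+t^2}k$$
for the first $k$ rationals $t$.

Put $\Lambda_k:=n_k^{-1/2}\sum_{i\le n_k}\psi_k(X_i,Y_i)$. Under $P^{(k)}$, the log-likelihood ratio of $Q_{n_k,t}^{n_k}$ is $t\Lambda_k-t^2/2+o_P(1)$. Further, $\Lambda_k$ is asymptotically standard normal and $T_k$ is tight. Along a subsequence $(T_k,\Lambda_k)\xrightarrow{\mathcal D}(T,N)$. Le Cam's third lemma ([22], Theorem 6.6) gives
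$$\mathbf ET^2\le a,\qquad\mathbf E\{(T-t)^2e^{tN-t^2/2}\}\le b$$
for rational $t$, and by Fatou's lemma for all $t$. By Jensen's inequality, $\delta(N):=\mathbf E\{T|N\}$ satisfies (12).

(b) *Smoothing of $\delta$.* Put $g(u):=u-\delta(u)$. The risk $r(t)=\mathbf E(N-g(t+N))^2$ is convex in $g$. The function $g_\lambda$ that clips $u$ to $[-\lambda,\lambda]$ has
$$r(0)=\mathbf E(|N|-\lambda)_+^2\le e^{-\lambda^2/2},\qquad r(t)=1+\mathbf E(g_\lambda^2-2g_\lambda')(t+N)\le1+\lambda^2.\tag{13}$$
After mixing $g$ with a small proportion of some $g_\lambda$, we may assume $r(0)<a$ and $\sup r\le b'$. Boundedness of $r$ implies $\sup_t\int_t^{t+1}g^2<\infty$, so $r$ is continuous.

Now convolve $g$ with a smooth density supported near zero. The result is bounded and Lipschitz. By Jensen's inequality its risk is at most the corresponding convolution of $r$. Thus we may assume that $g$ is bounded and Lipschitz, with $r(0)\le a$ and $\sup r\le b'$.

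*The estimate.* Put $L:=\log n$. Reserve three blocks of $n':=\lfloor n/L\rfloor$ observations each, and let $n'':=n-3n'$.

1. From the first block compute (3) with $\Phi(y)=y^4$. Let $w$ be its reciprocal, clipped to $[1/L,L]$.
2. From the second block compute the least squares estimate $\tilde\beta$ and the averages $\tilde S$ of $zz^T$ and $\tilde I$ of $wzz^T$. Define the functions
$$\tilde f:=c^T\tilde S^{-1}z,\qquad h:=\tilde f-w\,c^T\tilde I^{-1}z,\qquad\tilde\varepsilon:=y-\tilde\beta^Tz,\qquad\xi:=h\cdot g_{n^{1/5}}(\tilde\varepsilon).$$
3. From the third block compute the empirical variance $\hat s^2$ of $\xi$ and the average $\hat\kappa$ of $\tilde f\tilde\varepsilon\xi$. Put $\alpha:=\min\{1,(L\hat s-1)_+\}$.

With $\hat\beta$ the least squares estimate from the remaining observations, let
$$\theta_n:=c^T\hat\beta-\frac{\alpha\hat\kappa}{\hat s\sqrt{n''}}\ g\Big(\frac1{\hat s\sqrt{n''}}\sum_{i>3n'}\xi(X_i,Y_i)\Big).$$
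The correction is zero if $\alpha=0$.

*The risk on $\mathcal M_2$.* Let $\mathbf E'$ denote expectation given the three blocks. Let $s^2$ be the conditional variance of $\xi(X,Y)$, and put $\kappa:=\mathbf E'\{f\varepsilon\xi\}$. Since $\tilde I\succeq\tilde S/L$,
$$\sup|h|=O_P(L^2),\qquad\sup|\xi|=O_P(L^2n^{1/5}).$$
Also $\mathbf E'(\tilde f\tilde\varepsilon-f\varepsilon)^2=O_P(1/n')$. By Chebyshev's inequality on the third block, with probability tending to one,
$$\sup|\xi|\le n^{1/4},\qquad|\hat s^2-s^2|+|\hat\kappa-\kappa|\le L^{-3}.\tag{14}$$

Take any sequence of outcomes of the blocks that satisfy (14) and $\alpha>0$. Then $\hat s>1/L$. So $s/\hat s\to1$ and $\hat\kappa/\hat s-\rho_n\to0$, where $\rho_n:=\kappa/s$ and $\rho_n^2\le V_{LS}$. Put $t_n:=\sqrt{n''}\,\mathbf E'\xi/\hat s$, which may be unbounded. Since $g$ is bounded and Lipschitz,
$$\sqrt{n''}(\theta_n-\theta)=U_n-\alpha\rho_n\,g(t_n+Z_n)+o_P(1).$$
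Here $U_n:=(n'')^{-1/2}\sum_{i>3n'}f(X_i)\varepsilon_i$, and $Z_n$ is the standardized sum of the $\xi(X_i,Y_i)$.

Along any subsequence with $\rho_n\to\rho$, Lindeberg's theorem gives $(U_n,Z_n)\xrightarrow{\mathcal D}(\rho N+N',N)$. Here $N'$ is independent of $N$ and centered normal with variance $V_{LS}-\rho^2$. The truncated losses are bounded and Lipschitz in $(U_n,Z_n)$, uniformly in $t_n$ and $\alpha$. By convexity, $\mathbf E(N-\alpha g(t+N))^2\le1-\alpha+\alpha r(t)$. Hence, uniformly on (14),
$$\mathbf E'\min\{M,n(\theta_n-\theta)^2\}\le V_{LS}+\alpha\rho_n^2\,(r(t_n)-1)+o(1).\tag{15}$$
This also holds for $\alpha=0$, with middle term zero. It proves (11) with $b'$.

*The risk on $\mathcal M_4$.* Theorem 2.1 gives $D(1/w,\sigma^2)\to0$ in probability. The clipping is harmless because $\int(\sigma^2+\sigma^{-2})d\mu<\infty$. It follows that $\tilde I\to I$ and, by the fourth moment condition, that
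$$\mathbf E'\big(\xi-(f-c^TI^{-1}z/\sigma^2)\varepsilon\big)^2\to0$$
in probability. Thus $s^2$ and $\kappa$ both tend to $V_{LS}-V_W$.

The average of $hz$ over the second block is zero, so $\int hz\,d\mu=O_P(L^2/\sqrt{n'})$. Therefore
$$|\mathbf E'\xi|\le\Big|(\tilde\beta-\beta)^T\int hz\,d\mu\Big|+n^{-3/5}\sup|h|\ \mathbf E'\tilde\varepsilon^4=O_P(L^2n^{-3/5}).$$
Consequently $t_n1_{\{\alpha>0\}}\to0$ in probability. If $V_{LS}>V_W$, then $\alpha\rho_n^2\to V_{LS}-V_W$, and (15) gives (10). If $V_{LS}=V_W$, then (10) follows from (15) and $r(0)\le1$. ■

**Remark 5.1** The rule $\delta(u)=u$ is admissible [14], so $b=1$ forces $a=1$. An estimate that is never asymptotically worse than ordinary least squares on $\mathcal M_2$ can gain at particular distributions. It cannot guarantee any fixed fraction of the possible gain on $\mathcal B$.

In general, the infimum $b(a)$ of the attainable factors satisfies
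$$\big(\sqrt{\log(1/a)}-1\big)_+^2\le b(a)\le1+2\log(1/a).$$
The upper bound comes from (13). The lower bound follows from $|\mathbf E\delta(t+N)|\le\sqrt a\,e^{t^2/2}$ at $t=\sqrt{\log(1/a)}$.

## References

[1] T. B. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. arXiv:2305.14265, 2023.

[2] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[3] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, 27:1115–1122, 1956.

[4] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24:181–182, 1984.

[5] P. J. Bickel. On adaptive estimation. *The Annals of Statistics*, 10:647–671, 1982.

[6] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pages 511–528. Academic Press, New York, 1983.

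[7] R. J. Carroll. Adapting for heteroscedasticity in linear models. *The Annals of Statistics*, 10:1224–1233, 1982.

[8] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334, 1987.

[9] J. G. Cragg. More efficient estimation in the presence of heteroscedasticity of unknown form. *Econometrica*, 51:751–763, 1983.

[10] S. G. Donald, G. W. Imbens, and W. K. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics*, 117:55–93, 2003.

[11] P. G. Ferrario. Nonparametric local averaging estimation of the local variance function. Preprint 2011/015, Fachbereich Mathematik, Universität Stuttgart, 2011.

[12] B. Gafarov. Generalized automatic least squares: Efficiency gains from misspecified heteroscedasticity models. arXiv:2304.07331, 2023.

[13] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York, 2002.

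[14] J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 13–22, 1951.

[15] C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *The Annals of Statistics*, 15:1548–1562, 1987.

[16] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1:277–329, 1953.

[17] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18:925–938, 1990.

[18] P. M. Robinson. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55:875–891, 1987.

[19] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48:3589–3618, 2020.

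[20] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *The Annals of Statistics*, 3:267–284, 1975.

[21] C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645, 1977.

[22] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
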